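# Dominating points and the $L_p$ diameter of convex bodies for $p<1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized algorithm which, given a linear optimization oracle for a $0$-symmetric convex body $K\subseteq\mathbb R^n$, finds in polynomial time (in the real number model) a point $x\in K$ with the following property. With high probability, for every $y\in K$ and every $j$, the $j$-th largest of the ratios $|y_i|/|x_i|$ is

$$O\left(\frac{n}{\sqrt{j\log n}}\left(\log\frac{en}{j}\right)^{5/2}\right).$$

For $j\le n/2$, no algorithm that makes polynomially many oracle calls can improve this bound by more than a factor of $O((\log(en/j))^{5/2})$.

We deduce that for every fixed $-2<p<1$, the best accuracy with which a randomized oracle-polynomial time algorithm can compute the $L_p$ diameter of a convex body is $\Theta_p(\sqrt{n/\log n})$. Khot and Naor established this threshold for $1\le p\le 2$, where the objective is a norm. The new range includes the geometric and harmonic means of the coordinate distances.

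## 1 Introduction

For $x\in\mathbb R^n$ consider the power means $M_p(x)=\left(\frac1n\sum_i|x_i|^p\right)^{1/p}$, where $M_0$ is the geometric mean and $M_{-\infty}(x)=\min_i|x_i|$. The $L_p$ diameter of a convex body $K\subseteq\mathbb R^n$ is $\operatorname{diam}_p(K)=\max_{a,b\in K}M_p(a-b)$. When $p$ is large, it measures whether two points of $K$ can be far apart in some coordinate. As $p$ decreases, it asks for them to be far apart in more and more coordinates at once. Suppose that we can optimize linear functionals over $K$. Does the diameter become harder to approximate when $p$ drops below $1$, and $M_p$ ceases to be convex?

The convex case is well understood. Following Bárány and Füredi [2], it was shown by Brieden, Gritzmann, Kannan, Klee, Lovász and Simonovits [3] that the accuracy threshold for randomized oracle-polynomial time algorithms is $\Theta(\sqrt{n/\log n})$ when $p=2$. Khot and Naor [11] proved the same for all $1\le p\le2$, and applied the case $p=1$ to linear equations modulo 2. See [8, 9] for later developments. These algorithms write the norm as a maximum of linear functionals and try polynomially many of them. No such representation exists when $p<1$. For $p\le0$ the objective can even vanish at every extreme point of a symmetric body, as it does for the cross-polytope.

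We show that the threshold is nevertheless $\Theta_p(\sqrt{n/\log n})$ for every $-2<p<1$. This follows from a statement which involves no objective function. If $K=-K$, we can find a single point $x\in K$ such that for every $\varepsilon>0$ and every $y\in K$,

$$|x_i|\ge c(\varepsilon)\sqrt{\frac{\log n}{n}}\,|y_i|\qquad\text{for all but }\varepsilon n\text{ indices }i.$$

Thus the approximation factor that [11] obtains for the sum of the absolute values of the coordinates can be had for most coordinates individually, against all competitors at once. Theorems 2.3 and 3.6 show that the best $c(\varepsilon)$ is $\sqrt\varepsilon$, up to a power of $\log(1/\varepsilon)$, for $1/n\le\varepsilon\le 1/2$. For $p\le-2$ we approximate the diameter within a factor of $O_p(n^{1+1/p}(\log n)^{5/2})$. We do not prove a matching lower bound in that range.

We know of no previous study of the oracle problem for $p<1$, but existing tools give some information. Ball's plank theorem [1] says that a symmetric $K$ contains a point $x$ with $|x_i|\ge\frac1n\max_{y\in K}|y_i|$ for all $i$. This gives accuracy $n$ for every $p$. The ellipsoid method reduces the problem to ellipsoids at a cost of $O(\sqrt n)$ (see Section 4). For ellipsoids one can apply Gaussian rounding to a semidefinite program, as in [12]. This route gives $O_p(\sqrt n)$ for $p>-1$, but it loses a further power of $n$ for $p<-1$, where the $p$-th moment of a Gaussian is infinite.

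The closest results on individual coordinates also concern ellipsoids. Karnin, Liberty, Lovett, Schwartz and Weinstein [10] approximate $\max M_{-\infty}$ within a constant factor after discarding a constant fraction of the coordinates. The recent strong polarization inequality [13, 5] shows that a centered ellipsoid contains a point $x$ with $\sum_i(y_i/x_i)^2\le n^2$ for all of its points $y$.

Our proof has two parts. In Section 2 we use a local search with Cauchy distributed steps to reduce the problem to that of finding a point of $K$ with large *weak* $L_1$ norm. This quasi-norm can be smaller than the $L_1$ norm by a factor of $\log n$, which is more than the entire gain of [11] over $\sqrt n$.

Section 3 avoids this loss. If the oracle reveals no point of large weak $L_1$ norm, then a slight modification of a Gaussian query has a bounded inner product with each $y\in K$. Running this modification along a Brownian path produces a bounded martingale, whose quadratic variation must be small with inverse polynomial probability. When this happens we learn approximate linear equations that $y$ satisfies. These equations let us make better queries, and $O(\log\log n)$ rounds suffice.

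## 2 A new algorithm for the $L_p$ diameter

Since $\operatorname{diam}_p(K)=\max_{x\in K-K}M_p(x)$, we assume from now on that $K=-K$ is compact and convex, and that $n\ge2$. We allow $K$ to have empty interior. Write $h_K(a)=\max_{y\in K}\langle a,y\rangle$.

Our algorithms need only a Borel map $\mathcal O:\mathbb R^n\to K$ satisfying

$$\langle a,\mathcal O(a)\rangle\ge\tfrac12h_K(a),$$

which we call an *oracle*. An exact optimization oracle for a convex body yields such a map for its difference body. So does a weak one, given the usual inner and outer radii [6].

If $T$ is linear, then $a\mapsto T\mathcal O(T^{\mathsf T}a)$ is an oracle for $TK$. Every point that we produce is an absolutely convex combination of oracle answers, so a point found in $TK$ comes with a preimage in $K$. Oracle calls, elementary operations on real numbers, and uniform or Gaussian samples have unit cost.

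Let $y_1^*\ge\dots\ge y_n^*$ be the decreasing rearrangement of $|y_1|,\dots,|y_n|$, and let $y/x$ denote the coordinatewise quotient. Put

$$\|y\|_{1,\infty}=\max_j\,jy_j^*,\qquad \lambda_j=\log\frac{en}{j}.$$

We call $u$ *large* if $\|u\|_{1,\infty}>1$. We say that an algorithm *finds* an object under some hypothesis if it always runs in polynomial time, always returns either such an object or a failure report, and fails with probability at most $\frac12$ when the hypothesis holds. Repetition makes this probability exponentially small.

We will prove in Theorem 3.1 that, given $j$, one can find a large point of $K$ provided that some $y\in K$ satisfies

$$y_j^*\ge \frac{C_1\lambda_j^{3/2}}{\sqrt{j\log n}},\tag{1}$$

where $C_1$ is a universal constant. A large point may be supported on very few coordinates. Our first lemma corrects this by combining several points at random, an idea which also appears in [10].

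**Lemma 2.1.** *Given $j$, one can find $u\in K$ and an integer $s\ge j/8$ with $u_s^*\ge\frac1{4s}$, provided that some $y\in K$ satisfies $y_j^*\ge4C_1\lambda_j^{3/2}/\sqrt{j\log n}$.*

*Proof.* Start with $U=\emptyset$. As long as $|U|<j/2$, let $T$ be the map which sets the coordinates in $U$ to zero. Then $(Ty)^*_{\lceil j/2\rceil}\ge y_j^*$ and $\lambda_{\lceil j/2\rceil}\le2\lambda_j$, so Theorem 3.1 applies to $TK$ and $\lceil j/2\rceil$. It yields $u^\ell\in K$ and a nonempty set $S_\ell$, disjoint from $U$, such that $|u_i^\ell|>1/|S_\ell|$ for $i\in S_\ell$. Add $S_\ell$ to $U$ and continue.

When $|U|\ge j/2$, choose independent random signs $\varepsilon_\ell$ and set

$$u=\sum_\ell\varepsilon_\ell\frac{|S_\ell|}{|U|}u^\ell\in K.$$

If $i\in S_\ell$, then whatever the other signs are, at least one value of $\varepsilon_\ell$ gives $|u_i|\ge1/|U|$. The expected fraction of $i\in U$ with this property is therefore at least $\frac12$. Hence the fraction is at least $\frac14$ with probability at least $\frac13$. Take $s=\lceil|U|/4\rceil$. □

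We measure progress by $\Psi(x)=\sum_i\log|x_i|$. Maximizing a product of linear forms is a familiar device in plank problems [14]. The next lemma is a probabilistic version of the Poisson integral estimates used for Markov type inequalities in normed spaces [7].

**Lemma 2.2.** *Let $x,u\in K$, where no coordinate of $x$ vanishes, and suppose that $(u/x)_s^*\ge1/\theta$ for some $\theta>0$. Let $\Gamma$ be a standard Cauchy random variable and set $x'=\frac{x+\theta\Gamma u}{1+\theta|\Gamma|}\in K$. Then*

$$\mathbb E\Psi(x')-\Psi(x)\ge\frac s3-n\theta\left(1+\log\left(1+\frac1\theta\right)\right).$$

*Proof.* The Poisson formula for the half-plane gives $\mathbb E\log|1+b\Gamma|=\frac12\log(1+b^2)$ for real $b$. Hence

$$\mathbb E\Psi(x')-\Psi(x)=\frac12\sum_{i=1}^n\log\left(1+\frac{\theta^2u_i^2}{x_i^2}\right)-n\,\mathbb E\log(1+\theta|\Gamma|).$$

The first term is at least $\frac s2\log2\ge\frac s3$. Since $\Pr(|\Gamma|>v)\le\min\{1,1/v\}$, we also have

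$$\mathbb E\log(1+\theta|\Gamma|)\le\theta+\int_1^\infty\frac{\theta\,dv}{v(1+\theta v)}=\theta+\theta\log\left(1+\frac1\theta\right).\qquad\square$$

We can now prove our main result.

**Theorem 2.3.** *Let $K=-K\subseteq\mathbb R^n$ be a compact convex set with an oracle, not contained in a coordinate hyperplane, and let $\eta\in(0,1)$. There is a randomized algorithm, running in time polynomial in $n$ and $\log(1/\eta)$, which with probability at least $1-\eta$ computes $x\in K$ with nonzero coordinates such that*

$$(y/x)_j^*\le C\,\frac{n\lambda_j^{5/2}}{\sqrt{j\log n}}\qquad\text{for all }y\in K\text{ and }1\le j\le n.\tag{2}$$

*Here $C$ is a universal constant.*

*Proof.* Let $v^i=\mathcal O(e_i)$ and $x=\frac1n\sum_i\xi_iv^i$, where the $\xi_i$ are independent and uniform on $[-1,1]$. Conditioning on all the variables except $\xi_i$ shows that $|x_i|<v^i_i/(4n^2)$ with probability at most $\frac1{4n}$. We can therefore find a starting point with $|x_i|\ge h_K(e_i)/(8n^2)$ for all $i$. From this point $\Psi$ can increase by at most $H=n\log(8n^2)$ within $K$.

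Given the current point $x$, set $A_j=1000\,n\lambda_j$. For each $j$ apply Lemma 2.1 to

$$K_j=\{v/(A_jx):v\in K\}.$$

If all $n$ applications report failure, output $x$. Otherwise we obtain $j$, $s\ge j/8$ and $u\in K$ with $(u/x)_s^*\ge1/\theta$, where $\theta=4s/A_j$. We have

$$n\theta=\frac{s}{250\lambda_j},\qquad \frac1\theta\le\frac{2000\,n\lambda_j}{j}\le2000\,e^{2\lambda_j-2}.$$

Thus $1+\log(1+1/\theta)\le9\lambda_j$, and the expected gain in Lemma 2.2 is at least $\frac s3-\frac{9s}{250}\ge\frac15$. The gain never exceeds $H$, so it is at least $\frac1{10}$ with probability at least $\frac1{10H}$. By sampling we find such an $x'$. We replace $x$ by $x'$ and repeat.

There are at most $10H$ replacements. By repetition, we may ensure that with probability at least $1-\eta$ no subroutine fails while its hypothesis holds. In that event the hypothesis of Lemma 2.1 is false for every $K_j$ at termination. This is (2) with $C=4000C_1$. □

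It remains to pass from (2) to the diameter. The exceptional coordinates in (2) could be precisely those which determine $M_p(y)$, so we apply the theorem several times with changing weights.

**Theorem 2.4.** *Fix $p\in[-\infty,1)$. There is a randomized polynomial time algorithm which, given a convex body $K\subseteq\mathbb R^n$ with an optimization oracle, computes a number $\operatorname{Alg}(K)$ such that with probability at least $\frac23$,*

$$\frac1\beta\operatorname{diam}_p(K)\le\operatorname{Alg}(K)\le\operatorname{diam}_p(K),\qquad
\beta=\begin{cases}O_p\big(\sqrt{n/\log n}\big)&p>-2,\\ O_p\big(n^{1+1/p}(\log n)^{5/2}\big)&p\le-2.\end{cases}$$

*Proof.* As above, it suffices to approximate the maximum of $M_p$ over a symmetric $K$. Let $y$ be a maximizer. Summing (2) over $j$ gives

$$M_q(y/x)\le\begin{cases}O_q\big(\sqrt{n/\log n}\big)&0<q<2,\\ O\big(n^{1-1/q}(\log n)^{5/2}\big)&2\le q\le\infty.\end{cases}\tag{3}$$

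The first line uses $\int_0^1s^{-q/2}(\log(e/s))^{5q/2}ds<\infty$. The second uses $\sum_j\lambda_j^5/j=O((\log n)^6)$ and $M_q\le n^{1/2-1/q}M_2$.

The cases $p=0$ and $p=-\infty$ follow, since $M_0(y)\le M_1(y/x)M_0(x)$ and $M_{-\infty}(y)\le M_\infty(y/x)M_{-\infty}(x)$.

In the remaining cases put $q=|p|$. Given a probability vector $w$, repeat the $i$-th coordinate $\lfloor nw_i\rfloor+1$ times. This maps $K$ linearly into dimension at most $2n$. Applying Theorem 2.3 to the image, we obtain $x\in K$ with

$$\sum_i\max\left\{w_i,\frac1n\right\}\left|\frac{y_i}{x_i}\right|^q\le\alpha^q,\tag{4}$$

where $\alpha$ is at most $O_q(1)$ times the bound in (3). We do this for $n$ successive weights $w^1,\dots,w^n$, with $w^1$ uniform and $\eta=\frac1{3n}$. Let $x^1,\dots,x^n$ be the resulting points, and output $\max_tM_p(x^t)$.

Define probability vectors $a$ and $b^t$ by $a_i\propto|y_i|^p$ and $b_i^t\propto|x_i^t|^p$. Suppose, for a contradiction, that (4) holds in every round but $M_p(y)\ge3^{1/q}\alpha M_p(x^t)$ for all $t$.

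If $p>0$, we choose $w^{t+1}=b^t$. Then (4) gives $\sum_ia_iw_i^t/w_i^{t+1}\le\frac13$. By Jensen's inequality, $\sum_ia_i\log w_i^t$ increases by at least $\log3$ in each round. This is impossible, since it starts at $-\log n$ and is never positive.

If $p<0$, we choose $w^{t+1}=\frac1t(b^1+\dots+b^t)$. Now (4) gives $\sum_iw_i^tb_i^t/a_i\le\frac13$ and $\sum_ib_i^t/a_i\le\frac n3$. By the Cauchy–Schwarz inequality,

$$n^2\le\sum_i\frac{(\sum_tb_i^t)^2}{a_i}=\sum_{t,i}\frac{(b_i^t)^2}{a_i}+2\sum_t(t-1)\sum_i\frac{w_i^tb_i^t}{a_i}\le\frac{n^2}3+\frac{n^2}3,$$

which is again a contradiction. □

## 3 Finding a point of large weak $L_1$ norm

This section is devoted to the result that was used in Lemma 2.1.

**Theorem 3.1.** *There is a universal constant $C_1$ with the following property. Given $1\le j\le n$ and an oracle for a compact convex set $K=-K\subseteq\mathbb R^n$, one can find $u\in K$ with $\|u\|_{1,\infty}>1$, provided that some $y\in K$ satisfies (1).*

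We begin by querying $e_1,\dots,e_n$. If none of the answers is large, then $K\subseteq[-2,2]^n$, and we assume this from now on. The first lemma says that either we find a large point, or a bounded query can be modified slightly so that its value on $K$ is small. Its proof is online gradient ascent [16].

**Lemma 3.2.** *There is a deterministic polynomial time algorithm which, given $c\in[-1,1]^n$ and an integer $1\le m\le n$, returns either a large point of $K$, or a vector $b$ with $\|b\|_2\le\sqrt m$ and $h_K(c-b)\le2\lambda_m$.*

*Proof.* Let $Q$ be the centered Euclidean ball of radius $\sqrt m$. Set $b_1=0$ and $u_\ell=\mathcal O(c-b_\ell)$, and let $b_{\ell+1}$ be the point of $Q$ nearest to $b_\ell+\frac{u_\ell}{4n}$. Since $\|u_\ell\|_2^2\le4n$, every $b\in Q$ satisfies

$$\|b_{\ell+1}-b\|_2^2\le\|b_\ell-b\|_2^2-\frac{\langle b-b_\ell,u_\ell\rangle}{2n}+\frac1{4n}.$$

Summing over $\ell\le4n^2$ shows that the average of $\langle b-b_\ell,u_\ell\rangle$ is at most $1$.

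Let $\bar u$ and $\bar b$ be the averages of the $u_\ell$ and the $b_\ell$. If $\bar u$ is large, return it. Otherwise let $b\in Q$ agree with $c$ on the $m$ coordinates where $|\bar u_i|$ is largest, and vanish elsewhere. Then

$$\langle c-b,\bar u\rangle\le\sum_{i=m+1}^n\frac1i\le\log\frac nm.$$

So the average of $\langle c-b_\ell,u_\ell\rangle$ is at most $\lambda_m$. By the oracle guarantee and convexity, $h_K(c-\bar b)\le2\lambda_m$. Return $\bar b$. □

Below, $G$ is a standard Gaussian vector in $\mathbb R^n$. For $t\in[0,\frac12]$, $z\in\mathbb R^n$ and $F:\mathbb R^n\to\mathbb R^d$, define the $n\times d$ matrix

$$D_{t,z}F=\frac1{\sqrt{1-t}}\,\mathbb E\left[G\,F(z+\sqrt{1-t}\,G)^{\mathsf T}\right].$$

Its columns are the gradients at $z$ of the Gaussian smoothings of the components of $F$. By Bessel's inequality,

$$\|D_{t,z}F\|_{HS}^2\le2\,\mathbb E\|F(z+\sqrt{1-t}\,G)\|_2^2.\tag{5}$$

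The gain of $\sqrt{\log n}$ comes from the following small ball estimate. It uses the standard exponential martingale [15].

**Lemma 3.3.** *Let $f:\mathbb R^n\to[-1,1]$ be Borel and let $k\ge1$. Choose $t$ uniformly from $[0,\frac12]$ and then $z\sim N(0,tI)$. Then*

$$\Pr\left(\|D_{t,z}f\|_2\le\frac5{\sqrt k}\right)\ge\frac{e^{-2k}}4.$$

*Proof.* Let $B$ be a standard Brownian motion in $\mathbb R^n$, and put $X_t=\mathbb E[f(B_1)\mid B_t]$. By Itô's formula, $dX_t=\langle D_{t,B_t}f,dB_t\rangle$. The quadratic variation $V=\int_0^{1/2}\|D_{t,B_t}f\|_2^2\,dt$ is at most $1$ by (5), so Novikov's condition holds. Since $|X_t|\le1$,

$$1=\mathbb E\,e^{k(X_{1/2}-X_0)-k^2V/2}\le e^{2k}\left(\Pr(V\le6/k)+e^{-3k}\right).$$

Hence $\Pr(V\le6/k)\ge e^{-2k}/2$. On this event, $\|D_{t,B_t}f\|_2^2\le24/k$ for at least half of the times $t\in[0,\frac12]$. □

Call a symmetric $n\times n$ matrix $P$ *$L$-spread* if $0\preceq P\preceq I$ and $P_{ii}\le L$ for all $i$. The next lemma is the key step. It replaces $P$ by a matrix of small Hilbert–Schmidt norm which acts in nearly the same way on an unknown point of $K$.

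**Lemma 3.4.** *Let $n\ge8$, $0<L\le1$ and $1\le k\le m\le n$, where $m$ is an integer. There is a randomized polynomial time algorithm which, given an $L$-spread matrix $P$, has the following property for each fixed $y\in K$. With probability at least $e^{-2k}/16$ it returns either a large point of $K$, or a matrix $N$ such that*

$$\|N\|_{HS}^2\le100\,m\lambda_m\qquad\text{and}\qquad\|(P-N)y\|_2\le20\,\lambda_m^{3/2}\sqrt{L/k}.$$

*Proof.* Put $\rho=\sqrt{2L\lambda_m}$. For $v\in\mathbb R^n$ let $c(v)$ be the point of $[-1,1]^n$ nearest to $Pv/\rho$. Let $S$ be the set of $v$ for which Lemma 3.2, applied to $c(v)$ and $m$, returns a large point. For $v\notin S$ let $b(v)$ be the vector that it returns, and put $b(v)=0$ on $S$. Define

$$F_1(v)=\rho\,(c(v)-b(v)),\qquad F_0(v)=F_1(v)\mathbf 1_{\{v\notin S\}}.$$

Both functions have Euclidean norm at most $2\rho\sqrt n$, and $|\langle F_0(v),y\rangle|\le2\rho\lambda_m$ for all $v$.

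The algorithm chooses $(t,z)$ as in Lemma 3.3. It draws $n^6$ independent copies $G_\ell$ of $G$, and runs Lemma 3.2 on each $c(v_\ell)$, where $v_\ell=z+\sqrt{1-t}\,G_\ell$. If some $v_\ell$ lies in $S$, it returns the resulting large point. Otherwise it returns $N=P-\widehat D_1$, where

$$\widehat D_r=\frac1{n^6\sqrt{1-t}}\sum_\ell G_\ell F_r(v_\ell)^{\mathsf T}\qquad(r=0,1).$$

Note that $\widehat D_0=\widehat D_1$ in the latter case. We need three events.

First, Lemma 3.3 shows that with probability at least $e^{-2k}/4$,

$$\|(D_{t,z}F_0)y\|_2\le\frac{10\rho\lambda_m}{\sqrt k}.\tag{6}$$

Second, let $\psi(v)=\|Pv-\rho c(v)\|_2$. This is the distance from $Pv$ to $[-\rho,\rho]^n$, so $\psi$ is $1$-Lipschitz. Each coordinate of $PG$ has variance $(P^2)_{ii}\le L$. A standard Gaussian $\gamma$ satisfies $\mathbb E(|\gamma|-R)_+^2\le e^{-R^2/2}$ for $R\ge0$. Hence $\mathbb E\psi(G)^2\le ne^{-\lambda_m}\le m$. For fixed $t$, the function

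$$\varphi(z)=\left(\mathbb E_G\,\psi(z+\sqrt{1-t}\,G)^2\right)^{1/2}$$

is therefore $1$-Lipschitz and has mean at most $\sqrt m$. By Gaussian concentration, except with probability at most $e^{-9k}$,

$$\varphi(z)\le\sqrt m+3\sqrt k\le4\sqrt m.\tag{7}$$

Thus (6) and (7) hold together with probability at least $e^{-2k}/8$.

Third, conditionally on $(t,z)$ we have $\mathbb E\|\widehat D_r-D_{t,z}F_r\|_{HS}^2\le8\rho^2/n^4$. So with conditional probability at least $1-16/n^2\ge\frac12$,

$$\|\widehat D_r-D_{t,z}F_r\|_{HS}\le\rho/n\qquad(r=0,1).\tag{8}$$

Assume (6), (7) and (8), and that no $v_\ell$ lies in $S$. Since $\|y\|_2\le2\sqrt n$,

$$\|(P-N)y\|_2=\|\widehat D_0y\|_2\le\frac{10\rho\lambda_m}{\sqrt k}+\frac{2\rho}{\sqrt n}\le20\,\lambda_m^{3/2}\sqrt{L/k}.$$

Moreover, $D_{t,z}$ maps the function $v\mapsto Pv$ to $P$, and $\|Pv-F_1(v)\|_2\le\psi(v)+\rho\sqrt m$. By (5),

$$\|N\|_{HS}\le\|P-D_{t,z}F_1\|_{HS}+\frac\rho n\le\sqrt2\,(4+\rho)\sqrt m+\frac\rho n\le10\sqrt{m\lambda_m}.\qquad\square$$

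To iterate, we must turn $N$ back into a spread matrix, now with a smaller value of $L$. This is possible after shrinking a few coordinates. The reweighting argument is a regularized form of one due to Cohen, Lee, Musco, Musco, Peng and Sidford [4].

**Lemma 3.5.** *Given an $n\times n$ matrix $N$ and $\delta,L\in(0,1)$, one can compute, in time polynomial in $n$ and $\log(1/L)$, an $L$-spread matrix $P$ and a diagonal matrix $0\preceq W\preceq I$ with the following properties. At most $4\|N\|_{HS}^2/(\delta^2L)$ diagonal entries of $W$ differ from $1$, and for every $v\in\mathbb R^n$,*

$$\|(I-P)Wv\|_2\le\frac{\|(I-N)v\|_2}{1-\delta}+\frac{\|v\|_2}{n^2}.$$

*Proof.* We first write $N=N'+N''$ with $\operatorname{rank}N'\le\|N\|_{HS}^2/\delta^2$ and $\|N''\|_{op}\le\delta$. Start with $N''=N$. While there is a unit vector $e$ with $\|N''e\|_2>\delta$, replace $N''$ by $N''(I-ee^{\mathsf T})$. We take each $e$ orthogonal to the preceding ones, which lie in the kernel of $N''$. It can be found by diagonalizing a quadratic form by Gaussian elimination. Each of the at most $n$ steps decreases $\|N''\|_{HS}^2$ by more than $\delta^2$, which gives the rank bound.

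Let $E$ be the range of $(I-N'')^{-1}N'$ and let $d=\dim E$. The identity

$$v-(I-N'')^{-1}N'v=(I-N'')^{-1}(I-N)v$$

shows that $\operatorname{dist}(v,E)\le\|(I-N)v\|_2/(1-\delta)$.

Let the columns of $V$ be an orthonormal basis of $E$, and denote its rows by $r_1^{\mathsf T},\dots,r_n^{\mathsf T}$. Put $\kappa=n^{-4}$. For a diagonal matrix $W$ define

$$R=(\kappa I+V^{\mathsf T}W^2V)^{-1},\qquad P=WVRV^{\mathsf T}W.$$

Then $0\preceq P\preceq I$, $\operatorname{tr}P\le d$, and $P_{ii}=W_{ii}^2\,r_i^{\mathsf T}Rr_i\le W_{ii}^2/\kappa$.

Start with $W=I$, and halve $W_{ii}$ whenever $P_{ii}>L$. Each entry is halved $O(\log(n/L))$ times. A halving increases $R$ in the semidefinite order. It therefore leaves $P_{ii}>L/4$, and it does not decrease any other diagonal entry of $P$. Thus every altered index has $P_{ii}>L/4$ at the end, and there are at most $4d/L$ such indices.

Finally, $(I-P)WV=\kappa WVR$ has operator norm at most $\sup_{s\ge0}\frac{\kappa s}{\kappa+s^2}\le n^{-2}$, while $\|(I-P)W\|_{op}\le1$. Decomposing $v$ along $E$ and $E^\perp$ gives the required inequality. □

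*Proof of Theorem 3.1.* It suffices to succeed with probability $n^{-O(1)}$. Write $\lambda=\lambda_j$ and $k=\log n$, and fix $y\in K$ satisfying (1). Note that every $u$ with $\|u\|_1>\log(en)$ is large. Let $n_0$ be a sufficiently large universal constant.

Suppose first that $j\le\sqrt n$ or $n<n_0$. If $C_1$ is large enough, then $\|y\|_2\ge C_1\lambda^{3/2}/\sqrt k>4\log(en)$. By the Paley–Zygmund inequality, a random sign vector $\varepsilon$ satisfies $|\langle\varepsilon,y\rangle|\ge\|y\|_2/\sqrt2$ with probability at least $\frac1{12}$. In that case $\|\mathcal O(\varepsilon)\|_1\ge\|y\|_2/(2\sqrt2)$, so $\mathcal O(\varepsilon)$ is large.

Now let $j>\sqrt n$ and $n\ge n_0$. Set $\tau=\lceil\log_2k\rceil$ and

$$L_t=16^{-t},\qquad k_t=2^{-t}k,\qquad\delta_t=2^{-t-2},\qquad m_t=\left\lceil\frac{c_0\,2^{-8t}j}{\lambda}\right\rceil,$$

where $c_0\in(0,1)$ is a small universal constant, chosen before $n_0$. For $0\le t<\tau$ we have $2^t<k$. It follows that $1\le k_t\le m_t\le n$ and

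$$m_t\le\frac{2c_0\,2^{-8t}j}{\lambda},\qquad\lambda_{m_t}\le(t+1)\,\lambda\log\frac{e^6}{c_0}.\tag{9}$$

We construct diagonal matrices $0\preceq W_t\preceq I$ and $L_t$-spread matrices $P_t$, starting with $W_0=P_0=I$. In round $t=0,\dots,\tau-1$, apply Lemma 3.4 to $W_tK\subseteq[-2,2]^n$ and $P_t$, with parameters $L_t,k_t,m_t$. A preimage of a large point of $W_tK$ is large, so if we obtain one we are done. Otherwise apply Lemma 3.5 to the returned matrix $N_t$, with parameters $\delta_t$ and $L_{t+1}$. This gives $P_{t+1}$ and a diagonal matrix $W$, and we set $W_{t+1}=WW_t$.

Conditionally on the previous rounds, $W_ty$ is a fixed point of $W_tK$. Hence, with probability at least

$$\prod_{t<\tau}\frac{e^{-2k_t}}{16}\ge\frac{e^{-4k}}{16^{\tau}}\ge\frac1{(2n\log n)^4},$$

either we obtain a large point, or the two estimates of Lemma 3.4 hold for $W_ty$ in every round. Assume the latter.

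By (9), if $c_0$ is small enough, the number of coordinates altered in round $t$ is at most

$$\frac{400\,m_t\lambda_{m_t}}{\delta_t^2L_{t+1}}\le2^{18}c_0\log\frac{e^6}{c_0}\cdot(t+1)4^{-t}j\le\delta_tj.$$

In total at most $j/2$ coordinates are altered. Therefore

$$\|W_\tau y\|_2\ge y_j^*\sqrt{j/2}\ge\frac{C_1\lambda^{3/2}}{\sqrt{2k}}.\tag{10}$$

Put $\epsilon_t=\|(I-P_t)W_ty\|_2$, so that $\epsilon_0=0$. Since $I-N_t=(I-P_t)+(P_t-N_t)$, the two lemmas give

$$\epsilon_{t+1}\le\frac1{1-\delta_t}\left(\epsilon_t+\frac{20\,\lambda_{m_t}^{3/2}\,8^{-t/2}}{\sqrt k}\right)+\frac2{n^{3/2}}.$$

We have $\prod_t(1-\delta_t)\ge\frac12$ and $\sum_t(t+1)^{3/2}8^{-t/2}<\infty$. Thus (9) implies that $\epsilon_\tau\le C_0\lambda^{3/2}/\sqrt k$, where $C_0$ is a universal constant which does not depend on $C_1$. By (10), a sufficiently large choice of $C_1$ ensures that

$$\|P_\tau W_\tau y\|_2\ge8/\sqrt k.$$

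Finally, query the oracle of $W_\tau K$ at $g=P_\tau G$. With probability at least $0.3$ we have $|\langle g,W_\tau y\rangle|\ge8/\sqrt k$. The coordinates of $g$ have variance at most $L_\tau\le k^{-4}$, so $\|g\|_\infty\le2k^{-3/2}$ with probability at least $1-2/n$. When both events occur, the answer $u$ satisfies

$$\|u\|_1\ge\frac{\langle g,u\rangle}{\|g\|_\infty}\ge2k>\log(en).$$

So $u$ is large, and so is its preimage in $K$. □

### 3.1 Lower bounds

To see that these results cannot be substantially improved, we hide a random segment next to a fixed body. This is the strategy behind the lower bounds in [3, 11].

**Theorem 3.6.** *Consider randomized algorithms which make at most $q\ge2$ calls to an exact optimization oracle for a $0$-symmetric convex body $K\subseteq\mathbb R^n$, and which succeed with probability at least $\frac23$.*

*(i) For $p\in[-\infty,1]$, such an algorithm can approximate $\operatorname{diam}_p(K)$ within a factor of $\beta$ only if $\beta=\Omega(\sqrt{n/\log q})$.*

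*(ii) For $j\le n/2$, such an algorithm can produce $x\in K$ with nonzero coordinates and $(y/x)_j^*\le\beta$ for all $y\in K$ only if $\beta=\Omega(n/\sqrt{j\log q})$.*

*Proof.* Let $K_0$ be the unit ball of $\ell_1^n$, and fix an exact oracle for it. Let $I\subseteq\{1,\dots,n\}$ be a uniformly random set of size $s$, and put $R=\sqrt{2s\log(40q)}$. Let $y$ have independent symmetric entries $\pm1/R$ on $I$, and vanish elsewhere.

The body $K_y=\operatorname{conv}(K_0\cup\{\pm y\})$ has an exact oracle which agrees with that of $K_0$ at every $a$ with $|\langle a,y\rangle|\le\|a\|_\infty$. By Hoeffding's inequality, a fixed $a$ violates this condition with probability at most $\frac1{20q}$. The run on $K_0$ is independent of $y$. Hence, with the same random choices, the runs on $K_0$ and $K_y$ coincide with probability at least $\frac{19}{20}$. With probability at least $\frac13-\frac1{20}$, they coincide and both succeed.

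For (i), take $s=n$. Then $\operatorname{diam}_p(K_0)=2/n$ and $\operatorname{diam}_p(K_y)\ge2/R$, so $\beta\ge n/R$.

For (ii), take $s=2j$, and let $x$ be the output on $K_0$. By Markov's inequality, the probability that $x\in K_0$ and $\sum_{i\in I}|x_i|>20j/n$ is at most $\frac1{10}$. So with positive probability, $x$ is a correct output for $K_y$ and at least $j$ indices $i\in I$ satisfy $|x_i|\le20/n$. This gives $\beta\ge n/(20R)$. □

Taking $q=n^{O(1)}$ and combining this with Theorem 2.4, we conclude that the accuracy threshold for $\operatorname{diam}_p$ is $\Theta_p(\sqrt{n/\log n})$ for every $-2<p<1$.

## 4 Discussion and open problems

- The limitation in Theorem 3.6(ii) concerns finding $x$, and much better points exist. If $x$ maximizes $\Psi$ over $K$, then the right hand side in Lemma 2.2 cannot be positive. This gives $(y/x)_j^*=O(n\lambda_j/j)$ for all $y\in K$. For efficient algorithms, we do not know whether some power of $\lambda_j$ is needed in (2).

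- For $p\le-2$, counting oracle calls cannot give a lower bound beyond order $\sqrt n$. Suppose that $rB_2^n\subseteq K\subseteq RB_2^n$ and that we have a separation oracle, which is polynomially equivalent to optimization [6]. Maintain a centered ellipsoid $E\supseteq K$, and use unlimited computation to find a maximizer $x$ of $M_p$ on $E$. If $x/(2\sqrt n)\in K$, we have achieved accuracy $2\sqrt n$.

  Otherwise, in suitable coordinates in which $E$ is the unit ball, $K$ lies in the slab $\{v:|v_1|\le\frac1{2\sqrt n}\}$. It then lies in the ellipsoid $\{v:(1-\frac1{2n})\|v\|_2^2+2v_1^2\le1\}$, whose volume is at most $0.9\operatorname{vol}(E)$. So $O(n\log(2R/r))$ separation calls suffice, for every $p$.

- For $p=1$, the hitting sets of [9] can replace the random signs of [11]. Our queries are adaptive, and Lemma 3.3 is applied to a function which depends on the oracle. It would be interesting to know whether a deterministic algorithm can achieve accuracy $O_p(\sqrt{n/\log n})$ for $-2<p<1$.
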